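# Structural Residuals and False Alarms without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anomaly detector of Wang, Saligrama and Castañón ranks a test observation among the same observations that were used to learn its low-rank representation. We ask what this reuse does to the false alarm rate of the residual. For every distribution and kernel, the error has the same sign: the rate is at least the nominal level, on average and, up to sampling error, conditionally on the training set. For rank $k$ in dimension $d$, the worst-case transition from failure to calibration occurs at $n\asymp k(d-k)$ observations. We then give a closed-form correction that uses no held-out data and no refitting. Up to any prescribed order, the moments of its conditional false alarm rate are at most those obtained by calibrating on $n$ fresh observations. No assumption on dimension, spectral gap or stability is needed. The sign theorem and the correction extend to every method that exactly minimizes a penalized sum of losses.

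## I. Introduction

An anomaly score becomes a detector only once it is given a threshold. The simplest threshold is a quantile of the scores of the nominal training observations. When the score has been learned from those observations, they are no longer representative of new ones. The usual remedy is to hold out part of the data, which is most costly when the data are sparsely sampled.

Wang, Saligrama and Castañón [1] learn a kernelized low-rank representation (KLRR) and score an observation by its residual, weighted by an average cosine similarity. The residual is that of kernel PCA novelty detection [2], without centering. Their detector learns and calibrates on the same $n$ observations. They prove calibration for a version that splits the data in half, and state the conclusion for the original as well. We ask whether the split is needed, and what can replace it.

Our starting point is that the squared residual is the loss which the learned subspace minimizes. Exchanging training and test observations therefore moves the optimal value in a predictable direction, and the skew form of Bollobás's two-families theorem limits how often this can happen. It follows that the unsplit detector is never conservative (Theorem 4). Its excess false alarm rate is governed by $k(d-k)/n$, and the rate can tend to one at rank one (Theorem 9). In the other direction, rescaling each residual by a leverage factor gives a detector with a finite-sample guarantee conditional on the training set (Theorem 5). For exchangeable data, the constant in this factor is optimal (Theorem 10).

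Distribution-free thresholds have been studied extensively in conformal prediction. With held-out data, the conditional false alarm rate follows a beta law [3]. Full conformal prediction [4] and the jackknife+ [5] avoid a split by refitting, and Ndiaye [6] avoids refitting by bracketing scores with stability bounds. These three guarantees hold on average over training sets. Bian and Barber [7] showed that full conformal prediction and the jackknife+ have no training-conditional guarantee in general, while cross-validation with large folds has one at twice the nominal level. Liang and Barber [8] recover conditional guarantees under stability assumptions. Recent work on leave-one-out subspace residuals audits their calibration empirically [9].

The closest precedent for our correction is due to Carè, Garatti and Campi [10], who enlarge the empirical costs of least squares to control mean coverage. We modify the test score as well, allow nonconvex problems, and control higher moments. Obtaining beta moments by counting subsets of an enlarged sample is an idea from scenario optimization [11]. It is also known that deleting an observation cannot reduce its own loss under empirical minimization [12]. That inequality compares two fits, whereas Theorem 4 compares training and test quantiles of a single fit.

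Our guarantees concern the residual without the cosine weight. The failure in Theorem 9 holds for the weighted score too.

## II. Residuals and Leverage

### A. Closed Forms

Let $X=[x_1,\dots,x_n]$, and let $\phi$ be a measurable map into a separable real Hilbert space, with kernel $K$. Write $K(X,X)=\sum_l\sigma_lu_lu_l^T$. For $\lambda>0$, chosen independently of the data, the KLRR is [1]
$$Z=\sum_{\sigma_l>\lambda}(1-\lambda/\sigma_l)\,u_lu_l^T .$$
Let $\Pi$ be the orthogonal projector onto the span of the columns of $\phi(X)Z$. It is the spectral projector of $C=\sum_i\phi(x_i)\phi(x_i)^T$ for the eigenvalues above $\lambda$. With $k_x=K(X,x)$, the residual is
$$r(x)^2=\|(I-\Pi)\phi(x)\|^2=K(x,x)-\sum_{\sigma_l>\lambda}\frac{(u_l^Tk_x)^2}{\sigma_l}.$$

Define the *leverage* $h(x)=\phi(x)^T|C-\lambda I|^{-1}\phi(x)$. Expanding in eigenvectors of $C$ gives
$$h(x)=\frac{r(x)^2}{\lambda}+\sum_l\frac{(u_l^Tk_x)^2}{\max(\sigma_l,\lambda)\,|\sigma_l-\lambda|}.$$
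For $s>0$, define a deflated and an inflated residual,
$$a(x)=\frac{r(x)^2}{1+s\,h(x)},\qquad b(x)=\frac{r(x)^2}{1-s\,h(x)},\tag{1}$$
with $b(x)=\infty$ when $sh(x)\ge1$. If $\lambda$ is an eigenvalue of $C$, set $a\equiv0$ and $b\equiv\infty$. Given the eigendecomposition that produces $Z$, each score takes $O(n^2)$ operations.

### B. Residuals under a Change of Subspace

For an orthogonal projector $Q$ of finite rank, let $r_Q(x)=\|(I-Q)\phi(x)\|$ and
$$O(Q)=\sum_{i=1}^n r_Q(x_i)^2+\lambda\operatorname{rank}Q,\qquad \mathcal E(Q)=O(Q)-O(\Pi).$$

**Lemma 1.** *For every $Q$ and $x$, we have $\mathcal E(Q)\ge0$ and*
$$a(x)\le r_Q(x)^2+\frac{\mathcal E(Q)}s,\qquad b(x)\ge r_Q(x)^2-\frac{\mathcal E(Q)}s.\tag{2}$$

*Proof.* Put $D=\Pi-Q$ and $S=2\Pi-I$. Then $C-\lambda I=|C-\lambda I|S$, the two factors commute, and $SD+DS=2D^2$. Therefore
$$\mathcal E(Q)=\operatorname{tr}\big((C-\lambda I)D\big)=\operatorname{tr}\big(|C-\lambda I|D^2\big)=\big\|D\,|C-\lambda I|^{1/2}\big\|_F^2\ge0 .$$
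If $\lambda$ is an eigenvalue of $C$, then (2) is trivial. Otherwise,
$$|r_Q(x)-r(x)|\le\|D\phi(x)\|\le\sqrt{\mathcal E(Q)\,h(x)}.\tag{3}$$
The Cauchy–Schwarz inequality now gives
$$r^2\le\big(r_Q+\sqrt{\mathcal Eh}\big)^2\le(1+sh)\Big(r_Q^2+\frac{\mathcal E}s\Big)$$
and, when $sh<1$,
$$r_Q^2\le\big(r+\sqrt{\mathcal Eh}\big)^2\le\big((1-sh)+sh\big)\Big(\frac{r^2}{1-sh}+\frac{\mathcal E}s\Big).\qquad\blacksquare$$

The trace identity in this proof is a form of the excess risk decomposition of Reiss and Wahl [13].

## III. Anomaly Detection without Splitting

Fix an integer $1\le j\le n$ and let $\alpha=j/(n+1)$. Write $r_{[j]}$ and $b_{[j]}$ for the $j$th largest values of $r$ and $b$ on the training set. The $q$th moment of the $\mathrm{Beta}(m,n+1-m)$ distribution is
$$M_q(m)=\prod_{i=0}^{q-1}\frac{m+i}{n+1+i}=\binom{m-1+q}{q}\Big/\binom{n+q}{q}.$$
If a continuous score were thresholded at its $j$th largest value on $n$ *fresh* observations, its conditional false alarm rate would have moments $M_q(j)$ [3]. This is our benchmark.

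### A. Exchanging Training and Test Observations

We use the skew two-families theorem of Frankl [14] and Kalai [15].

**Lemma 2.** *Let $T_1,\dots,T_N$ be sets of size at most $q$ and $B_1,\dots,B_N$ sets of size at most $p$. Suppose that $T_i\cap B_i=\emptyset$ for all $i$, and that $T_i\cap B_{i'}\neq\emptyset$ whenever $i<i'$. Then $N\le\binom{p+q}{q}$.*

Consider $n+q$ observations, and a rule that assigns a region $R$ to any $n$ of them regardless of their order. Call a set $T$ of $q$ indices *captured* if all its observations lie in the region obtained by training on the other $n$.

**Lemma 3.** *Suppose that for every sample there is a real function $f$ on $q$-sets with the following property. Each captured $T$ has a set $B(T)$ of at most $m-1$ indices outside $T$ such that*
$$f(T')>f(T)\quad\text{for every $q$-set }T'\ne T\text{ disjoint from }B(T).$$
*If $x_1,\dots,x_{n+q}$ are exchangeable and $R$ is trained on the first $n$, then*
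$$\mathbb P(x_{n+1},\dots,x_{n+q}\in R)\le M_q(m).$$

*Proof.* List the captured sets as $T_1,\dots,T_N$ in nondecreasing order of $f$. For $i<i'$ we have $f(T_i)\le f(T_{i'})$, so $T_i$ meets $B(T_{i'})$. Lemma 2 gives $N\le\binom{m-1+q}q$. By exchangeability, all $\binom{n+q}q$ sets are equally likely to be captured. $\blacksquare$

For i.i.d. observations, the probability in Lemma 3 is the $q$th moment of $\mathbb P(x\in R\mid X)$, where $x$ is a new nominal observation.

Let $O_T$ be the objective formed from the observations outside $T$, and let $F(T)=\min_QO_T(Q)$. For any two $q$-sets,
$$O_{T'}(Q)=O_T(Q)+\sum_{u\in T\setminus T'}r_Q(x_u)^2-\sum_{i\in T'\setminus T}r_Q(x_i)^2,\tag{4}$$
and the two sums have the same number of terms. We apply Lemma 3 first to $-F$ and then to $F$.

### B. The Uncorrected Detector

Applied to the residual, the p-value of [1] is $\frac1n\#\{i:r(x_i)>r(x)\}$. We raise an alarm when it is below $j/n$, that is, when $r(x)\ge r_{[j]}$. The conditional false alarm rate is
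$$P_0=\mathbb P\big(r(x)\ge r_{[j]}\mid X\big).$$

**Theorem 4.** *For i.i.d. observations from any distribution, and for every integer $q\ge1$,*
$$\mathbb E(1-P_0)^q\le M_q(n+1-j).$$
*In particular, $\mathbb EP_0\ge\alpha$, and $\mathbb P(P_0\le\alpha-\epsilon)\le e^{-2(n+2)\epsilon^2}$ for all $\epsilon>0$.*

*Proof.* Take $R=\{x:r(x)<r_{[j]}\}$. Let $T$ be captured, and compute $\Pi$, $r$ and $r_{[j]}$ from the observations outside $T$. The set $B(T)=\{i\notin T:r(x_i)<r_{[j]}\}$ has at most $n-j$ elements.

Let $T'\ne T$ be disjoint from $B(T)$, and put $Q=\Pi$ in (4). Each added term is less than $r_{[j]}^2$, and each subtracted term is at least $r_{[j]}^2$. Hence $F(T')\le O_{T'}(\Pi)<F(T)$. Lemma 3 with $f=-F$ gives the moment bound, and $q=1$ gives the bound on the mean.

Let $Y\sim\mathrm{Beta}(n+1-j,j)$, which has mean $1-\alpha$. Summing the moment bounds gives $\mathbb Ee^{t(1-P_0)}\le\mathbb Ee^{tY}$ for $t\ge0$. A $\mathrm{Beta}(\beta_1,\beta_2)$ variable is sub-Gaussian with variance proxy $1/(4(\beta_1+\beta_2+1))$ [16]. Thus
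$$\mathbb Ee^{t(\alpha-P_0)}\le e^{t^2/(8(n+2))},$$
and Markov's inequality with $t=4(n+2)\epsilon$ completes the proof. $\blacksquare$

A union bound over $j$ shows that, with probability at least $1-\delta$, simultaneously for all $t$,
$$\mathbb P\big(r(x)\ge t\mid X\big)\ge\frac{\#\{i:r(x_i)\ge t\}}{n+1}-\sqrt{\frac{\log(n/\delta)}{2n}}.$$
One side of the Glivenko–Cantelli theorem therefore survives the fitting, with no complexity term.

### C. The Corrected Detector

We compare the deflated test residual with the inflated training residuals:
$$\tilde p(x)=\frac{1+\#\{i:b(x_i)\ge a(x)\}}{n+1}.$$
An alarm is raised when $\tilde p(x)\le\alpha$, or equivalently when $a(x)>b_{[j]}$. The threshold $b_{[j]}$ is computed once. Let $P_s=\mathbb P(a(x)>b_{[j]}\mid X)$.

**Theorem 5.** *Let $q\ge1$ be an integer and $s\ge2q$. If $x_1,\dots,x_{n+q}$ are exchangeable, the probability that all $q$ test observations raise alarms is at most $M_q(j)$. For i.i.d. observations it follows that:*

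1. *If $s\ge2$, then $\mathbb EP_s\le\alpha$.*
2. *If $0<\delta<1$ and $s\ge2\lceil\sqrt{2j\log(1/\delta)}\,\rceil$, then with probability at least $1-\delta$,*
$$P_s\le\alpha\exp\sqrt{\frac{2\log(1/\delta)}{j}}.$$

*Proof.* Take $R=\{x:a(x)>b_{[j]}\}$. Let $T$ be captured, and compute $a$, $b$ and $\mathcal E$ from the observations outside $T$. Then $b_{[j]}$ is finite, and $B(T)=\{i\notin T:b(x_i)>b_{[j]}\}$ has at most $j-1$ elements.

Let $T'\neq T$ be disjoint from $B(T)$, and let $Q$ minimize $O_{T'}$. We have $O_T(Q)=F(T)+\mathcal E(Q)$. The sums in (4) have at most $2q\le s$ terms in total, so we can allot $\mathcal E(Q)/s$ to each of them. By (2),
$$
\begin{aligned}
F(T')&\ge F(T)+\sum_{u\in T\setminus T'}\Big(r_Q(x_u)^2+\frac{\mathcal E(Q)}s\Big)-\sum_{i\in T'\setminus T}\Big(r_Q(x_i)^2-\frac{\mathcal E(Q)}s\Big)\\
&\ge F(T)+\sum_{u\in T\setminus T'}a(x_u)-\sum_{i\in T'\setminus T}b(x_i)\\
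&>F(T),
\end{aligned}
$$
because $a(x_u)>b_{[j]}\ge b(x_i)$ in every term. Lemma 3 with $f=F$ proves the first claim, and $q=1$ gives item 1.

Since $(j+i)/(n+1+i)\le\alpha e^{i/j}$, we have $\mathbb EP_s^q\le\alpha^qe^{q(q-1)/(2j)}$. By Markov's inequality, with probability at least $1-\delta$,
$$P_s\le\alpha\exp\Big(\frac{\log(1/\delta)}q+\frac{q-1}{2j}\Big).\tag{5}$$
Taking $q=\lceil\sqrt{2j\log(1/\delta)}\,\rceil$ gives item 2. $\blacksquare$

The relative error $j^{-1/2}$ in item 2 has the same order as that of the benchmark. By (5), a fixed relative error requires only a fixed $s$ as $j\to\infty$.

An unstable fit cannot invalidate this detector, but it can reduce its sensitivity. The loss can be read from the data through
$$H=\sum_i h(x_i)=\sum_l\frac{\sigma_l}{|\sigma_l-\lambda|}.$$

**Proposition 6.** *Fix any training set.*

1. *Suppose that $\lambda$ is not an eigenvalue of $C$, that $0<\eta<1$, and that $j'=j-\lfloor sH/\eta\rfloor\ge1$. Then an alarm is raised at every $x$ with*
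$$r(x)^2>\frac{1+sh(x)}{1-\eta}\,r_{[j']}^2 .$$
2. *Let $\lambda$ be uniform on $[\Lambda,2\Lambda]$ and let $0<\epsilon<1$. There is an event $\Omega$ of probability at least $1-\epsilon$ such that, for every $x$,*
$$\mathbb E_\lambda[h(x)\mathbf 1_\Omega]\le10\log(6n/\epsilon)\,\phi(x)^T(C+\Lambda I)^{-1}\phi(x).$$

*Proof.* At most $j-j'$ training observations have $sh(x_i)>\eta$, and at most $j'-1$ have $r(x_i)>r_{[j']}$. All others satisfy $b(x_i)\le r_{[j']}^2/(1-\eta)$. The same bound therefore holds for $b_{[j]}$, which proves item 1.

For item 2, let $\Omega$ be the event that $|\lambda-\sigma_l|\ge\epsilon\Lambda/(2n)$ for all $l$. For an eigenvalue $\sigma\le4\Lambda$ of $C$, including zero,
$$\mathbb E_\lambda\frac{\mathbf 1_\Omega}{|\sigma-\lambda|}\le\frac2\Lambda\int_{\epsilon\Lambda/(2n)}^{3\Lambda}\frac{dt}t\le\frac{10\log(6n/\epsilon)}{\sigma+\Lambda}.$$
For $\sigma>4\Lambda$, we have $1/|\sigma-\lambda|\le3/(\sigma+\Lambda)$. Expanding $\phi(x)$ in eigenvectors of $C$ finishes the proof. $\blacksquare$

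For example, take a bounded kernel, fixed $\alpha$ and $\delta$, and $\Lambda$ proportional to $n$. Then $h(x)=O_P(n^{-1}\log n)$ and $H=O_P(\log n)$, while $s=O(\sqrt n)$ suffices in Theorem 5. With $\eta=n^{-1/4}$, both $j'/j$ and the factor in item 1 tend to one in probability, with no spectral gap.

### D. Other Objectives

Let $O(\theta)=J(\theta)+\sum_i\ell(\theta,x_i)$, where $J$ and $\ell$ are real-valued and $\theta$ ranges over any set. Let $\hat\theta$ be a minimizer, put $\mathcal E(\theta)=O(\theta)-O(\hat\theta)$, and choose scores with
$$a(x)\le\inf_\theta\{\ell(\theta,x)+\mathcal E(\theta)/s\},\qquad b(x)\ge\sup_\theta\{\ell(\theta,x)-\mathcal E(\theta)/s\}.$$

**Theorem 7.** *Suppose that $\ell(\hat\theta,x)$, $a(x)$ and $b(x)$ are measurable in $(X,x)$ and do not depend on the order of the training observations. Then Theorem 4 holds with $\ell(\hat\theta,\cdot)$ in place of $r$, and Theorem 5 holds as stated.*

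*Proof.* Those proofs use only the existence of a minimizer, identity (4) and inequalities (2). All three hold with $\ell(\theta,x)$ in place of $r_Q(x)^2$. $\blacksquare$

In kernel ridge regression, for instance, $\mathcal E(\theta)=\|(C+\lambda I)^{1/2}(\theta-\hat\theta)\|^2$. Hence (3) holds with $r=|y-\hat y(x)|$ and $h(x)=\phi(x)^T(C+\lambda I)^{-1}\phi(x)$, and the scores (1) are admissible. The miscoverage of the interval $\hat y(x)\pm\sqrt{b_{[j]}(1+sh(x))}$ then obeys Theorem 5 for every distribution of $(x,y)$.

## IV. Examples and Sharpness

Our examples are solved analytically. They use the linear kernel and observations near independent lines, $x=(Le_c,y)$, where $e_c$ is a coordinate vector of $\mathbb R^k$. Let $N_c$ be the number of training observations in class $c$, and let $\bar y_c$ be the mean of their second components.

The full score of [1] is $\bar w(x)e^{-r(x)}$, with small values anomalous. Here $\bar w(x)$ is the mean cosine between the columns of $Z$ and the representation $z=Z(Z^TK(X,X)Z)^{+}Z^Tk_x$.

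**Lemma 8.** *Let $\lambda=L$. If $L>\max(1,\sum_i\|y_i\|^2)$, the rank of $Z$ is the number of occupied classes. If $N_c\ge1$, then as $L\to\infty$,*
$$r(x)\to\|y-\bar y_c\|,\qquad h(x)\to1/N_c,\qquad\bar w(x)\to N_c/n .$$

*Proof.* Write $K(X,X)=L^2K_0+K_1$, where $K_0$ is the zero-one matrix indicating equal classes and $K_1$ is the Gram matrix of the $y_i$. Each occupied class gives one eigenvalue of at least $L^2$. The remaining eigenvalues are at most $\operatorname{tr}K_1<L$, which determines the rank.

The projector $P$ onto the range of $Z$ is within $O(L^{-2})$ of the projector that averages over classes, and $Z=P+O(L^{-1})$. Let $g_c\in\mathbb R^n$ be the indicator of class $c$ divided by $N_c$. For large $L$, the range of $\Pi$ is spanned by the vectors
$$XPg_c=(Le_c,\bar y_c)+O(L^{-1}).$$
Thus $\Pi$ tends to the projector onto the occupied coordinate directions, and $r(x)=\|(I-\Pi)(x-XPg_c)\|\to\|y-\bar y_c\|$.

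Next, $z=(PK(X,X)P)^+k_x\to K_0^+(N_cg_c)=g_c$, and the columns of $Z$ in class $c'$ tend to $g_{c'}$. This gives the limit of $\bar w$. The retained eigenvalues contribute $(1+O(L^{-1}))\|z\|^2\to1/N_c$ to $h(x)$. The others contribute at most $r(x)^2/(L-\operatorname{tr}K_1)\to0$. $\blacksquare$

### A. Size of the Bias

**Theorem 9.** *Let the observations be i.i.d., and let $1\le k\le d/2$.*

1. *If the feature space has dimension $d$ and $\operatorname{rank}Z\le k$ almost surely, then for an absolute constant $c_0$,*
$$\mathbb P\big(r(x)>r_{[j]}\big)\le\alpha+c_0\sqrt{k(d-k)/n}.$$
2. *Let $d\to\infty$, $n/k\to\infty$, $k(d-k)/n\to\gamma\in[0,\infty]$ and $\alpha\to\alpha_0\in(0,1)$. There are distributions on $\mathbb R^d$ and values of $\lambda$ for which the linear kernel gives $\operatorname{rank}Z\le k$ and*
$$\mathbb EP_0\to\Phi\big(\Phi^{-1}(\alpha_0)+\sqrt\gamma\big),$$
*where $\Phi$ is the standard normal distribution function. The limit is the same if ties raise no alarm, or if the full score $\bar we^{-r}$ is used.*

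*Proof.* The region in item 1 has the form $\{v:\|v\|^2-\|Av\|^2>t\}$ in feature space, with $A\in\mathbb R^{k\times d}$. A class defined by one polynomial inequality of bounded degree with $p$ parameters has VC dimension $O(p)$ [17]. Over a class of VC dimension $V$, the expected largest difference between empirical and true probabilities is $O(\sqrt{V/n})$ [18]. Here $p=kd+1\le3k(d-k)$, and the region has empirical probability at most $(j-1)/n\le\alpha$. This proves item 1.

For item 2, put $m=d-k$ and $\nu=n/k$, so that $m,\nu\to\infty$ and $m/\nu\to\gamma$. Take $x=(Le_c,\rho v)$ and $\lambda=L$, where $c$ is uniform on $\{1,\dots,k\}$ and $v$ is independently uniform on the unit sphere of $\mathbb R^m$. Give the test observation index $0$, and let $\xi_i=\|v_i-\bar v_{c_i}\|$.

The test class is occupied with probability tending to one, and on that event $\xi_0$ almost surely differs from every other $\xi_i$. For each $n$, we first choose $\rho$ so large that $\rho|\xi_0-\xi_i|>1+\log n$ for all $i\ge1$, with probability tending to one. We then choose $L$ large, using Lemma 8. The limits of $\log\bar w$ lie in $[-\log n,0]$. Hence, with probability tending to one, both scores compare the test observation with every training observation as the $\xi_i$ do. It remains to study the $\xi_i$.

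Let $S_i$ be the sum of the training vectors $v_{i'}$ in class $c_i$ with $i'\ne i$, and write $N=N_{c_i}$. Then $N/\nu\to1$ in probability. The squared norm of a sum of $p$ independent uniform unit vectors has mean $p$ and variance $2p(p-1)/m$. Expanding the squares therefore gives
$$
\begin{aligned}
\xi_0^2&=1+\frac1N-\frac2N\langle v_0,S_0\rangle+O_P\Big(\frac1{\nu\sqrt m}\Big),\\
\xi_i^2&=1-\frac1N-\frac{2(N-1)}{N^2}\langle v_i,S_i\rangle+O_P\Big(\frac1{\nu\sqrt m}\Big)\qquad(i\ge1).
\end{aligned}
$$
Set $Y_i=\frac12\sqrt{\nu m}\,(\xi_i^2-1)$ and $G_i=-\sqrt{m/\nu}\,\langle v_i,S_i\rangle$. The vector $v_i$ is independent of $S_i$, and $\|S_i\|^2/\nu\to1$ in probability. Thus $G_i$ is asymptotically standard normal, and
$$Y_i=\pm\tfrac12\sqrt{m/\nu}\,(1+o_P(1))+G_i+o_P(1),$$
with the plus sign for $i=0$ and the minus sign otherwise.

If $\gamma=\infty$, then $\mathbb P(Y_0>0)\to1$, while the expected fraction of training observations with $Y_i\ge0$ tends to zero. The alarm probability therefore tends to one.

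Suppose that $\gamma<\infty$. Deleting $v_1$ and $v_2$ from $S_1$ and $S_2$ changes $G_1$ and $G_2$ by $O_P(\nu^{-1/2})$. After this deletion they are independent given the classes and the other vectors, and each conditional law tends to the standard normal. So $Y_1$ and $Y_2$ are asymptotically independent. By exchangeability and Chebyshev's inequality, the empirical distribution of $Y_1,\dots,Y_n$ converges in probability to $\mathcal N(-\sqrt\gamma/2,1)$. Their $j$th largest value thus tends to $-\Phi^{-1}(\alpha_0)-\sqrt\gamma/2$. Since $Y_0$ converges in law to $\mathcal N(\sqrt\gamma/2,1)$, the stated limit follows. $\blacksquare$

At a nominal level of 5%, the limiting false alarm rates for $\gamma=1$, $4$ and $16$ are about 26%, 64% and 99%.

### B. Size of the Correction

**Theorem 10.** *Let $0<s<2q$ and $j=1$. For all large $n$, there are an exchangeable sequence in $\mathbb R^2$ and a value of $\lambda$ for which all $q$ test observations raise alarms with probability at least $2M_q(1)$.*

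*Proof.* Randomly permute $q$ copies of $(L,1)$, $q$ copies of $(L,-1)$ and $n-q$ copies of $(L,0)$, and take $\lambda=L$. If the test observations are the copies of $(L,1)$, then $\bar y=-q/n$. For large $n$, Lemma 8 shows that as $L\to\infty$,
$$a(x)\to\frac{(1+q/n)^2}{1+s/n},\qquad b_{[1]}\to\frac{(1-q/n)^2}{1-s/n}.$$
The logarithm of the ratio of these limits is $(4q-2s)/n+O(n^{-2})>0$, so all $q$ alarms are raised when $L$ is large. By symmetry, the same holds for the copies of $(L,-1)$. Each of these two test sets has probability $1/\binom{n+q}q=M_q(1)$. $\blacksquare$

The condition $s\ge2q$ in Theorem 5 is therefore optimal for exchangeable observations, for every $q$. We do not know whether a smaller correction suffices for independent ones.
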